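# How Wide Must a Shared Actor Be? Horizon-Free Bounds for Constraint-Adaptive Policies with Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-adaptive policy switching (CAPS) serves cost budgets revealed at deployment by attaching several policy heads to one shared representation. We determine how accurate this design can be when the heads are linear. We consider finite constrained MDPs with $m$ costs and expected totals in $[0,1]$, and ask that every multiplier in $[0,1]^m$ have a head that is $\eta$-optimal from every state. For one constraint, the worst-case width of the representation is $\Theta(\eta^{-1/2})$. For any fixed $m$, with unrestricted real weights, it is $\eta^{-m/2}$ up to a polylogarithmic factor. This is about the square root of the number of heads required, and it does not depend on the horizon or on the numbers of states and actions. The lower bound extends to budgeted performance under any switching rule that, like CAPS, observes only the reward and cost critics and past payoffs. The upper bounds come from switching among optimal policies with fixed handicaps. The results concern representation given exact value functions, not learning from finite data.

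## 1 Introduction

In many applications of safe reinforcement learning (RL), the cost budget is unknown during training. Chemingui et al. (2025a) proposed CAPS for this setting. CAPS learns a reward critic $Q^r$ and a cost critic $Q^c$, extracts policies from the mixtures $Q^r-\lambda_kQ^c$, and stores them as heads on a shared network body. At deployment it uses the two critics to switch among the heads. The analysis of CAPS covers safety but not reward. Its experiments show a benefit from sharing and diminishing returns from additional heads.

This paper asks how far the design can be improved. We allow the best possible features or critics and arbitrarily many linear heads. The remaining resource is the *width* $d$, the number of features shared or critics mixed. We want a loss of at most $\eta$ for every reward–cost trade-off. We also want this from every state, since a budget may change in the middle of an episode.

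Standard tools suggest two constructions for $m$ constraints. The first stores an optimal policy for each multiplier on an $\eta$-grid. It has width $O(\eta^{-m})$, and we show that these policies cannot be compressed in general. The second approximates the optimal Q-function, which is convex in the multiplier, and acts greedily. Its error is charged at each of the $T$ steps, which leads to width of order $(T/\eta)^{m/2}$. Once $T\ge1/\eta$, neither construction gains anything from sharing.

We show that sharing gives a quadratic saving at every horizon, up to logarithms, and that no larger saving is possible in the worst case. Our heads switch among base policies, each of which carries a small fixed handicap. Because the handicaps do not depend on the state, they are paid once per episode. Because they favor coarse approximations, few base policies are ever selected at any one state.

| Worst-case resource | Lower bound | Construction, $m=1$ | Construction, fixed $m$ |
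|---|---|---|---|
| Width | $(2m\eta)^{-m/2}-2$ | $43\,\eta^{-1/2}$ | $O(\eta^{-m/2}\log^{3m/2}\frac1\eta)$ |
| Distinct actions proposed at a state | $(2m\eta)^{-m/2}$ | $21\,\eta^{-1/2}$ | $O(\eta^{-m/2}\log^{m/2}\frac1\eta)$ |
| Heads | $(3\eta)^{-m}$ | $13\,\eta^{-1}$ | $O(\eta^{-m}\log^{m}\frac1\eta)$ |

*Table 1: Resources needed for every multiplier in $[0,1]^m$ to have a linear head that is $\eta$-optimal from every state.*

**Contributions.** The main contribution is the width exponent $m/2$ for linear heads in finite, normalized constrained MDPs. Specifically, we give:

- Handicapped policy switching, which builds the heads from optimal values and policies of unconstrained problems, with a loss that does not accumulate over time.
- Horizon-free width bounds that are optimal up to a constant for one constraint, and up to logarithms for any fixed number.
- A two-step deterministic example in which, at width $d$, any number of heads and any CAPS-style switching rule leave an error of $\Omega(d^{-2/m})$ in reward or cost.

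## 2 Problem Setup

A constrained Markov decision process (CMDP) has a finite state set $S$, action sets $A(s)\subseteq\{0,\dots,A-1\}$, rewards $r(s,a)\ge0$ and cost vectors $c(s,a)\in\mathbb R^m_{\ge0}$. After action $a$, the process moves to $s'$ with probability $P(s,a,s')$ and terminates with the remaining probability. Let $R^\pi(s)$ and $C^\pi(s)$ be the expected total reward and cost of policy $\pi$ from $s$.

**Assumption 1.** From every state, every policy terminates with probability one and has $R^\pi(s)\in[0,1]$ and $C^\pi(s)\in[0,1]^m$.

All CMDPs below satisfy this assumption. After normalization, it covers discounted problems and finite-horizon problems with time included in the state. Throughout, $0<\eta\le1/2$, and constants hidden in asymptotic notation depend only on $m$.

For $\lambda\in\mathbb R^m$, put $V^\pi_\lambda=R^\pi-\lambda\cdot C^\pi$. Let $V_\lambda$ and $Q_\lambda$ be the optimal value functions for the reward $r-\lambda\cdot c$. Fix a deterministic stationary policy $\pi_\lambda$ that is optimal for this reward from every state. As functions of $\lambda$, both $V_\lambda(s)$ and the regret $V_\lambda(s)-V_\lambda^\pi(s)$ are convex and 1-Lipschitz in the $\ell_1$ norm.

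A *head system of width $d$* is a finite family of policies. Head $k$ plays the action with the highest score $z_k(s,a)$, with ties going to the smallest action. The scores have one of two forms:

$$
\text{shared body: } z_k(s,a)=\langle f(s),w_{k,a}\rangle,
\qquad
\text{mixed critics: } z_k(s,a)=\langle q(s,a),w_k\rangle .
$$

All vectors lie in $\mathbb R^d$ and are otherwise arbitrary. The first form models the CAPS actor with linear output layers. The second generalizes $Q^r-\lambda_kQ^c$, which has $d=2$. Our results hold for each form separately unless stated otherwise.

A head system is an *$\eta$-cover* if for every $\lambda\in\Lambda=[0,1]^m$ some head $\pi$ satisfies

$$V_\lambda(s)-V^\pi_\lambda(s)\le\eta\qquad\text{for all }s\in S.$$

Let $d_m(\eta)$ be the least $d$ such that every CMDP with $m$ costs has an $\eta$-cover of width $d$.

For an initial distribution $\nu$ and a budget $\kappa\in\mathbb R^m$, let

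$$\mathrm{OPT}(\nu,\kappa)=\sup\{R^\pi(\nu):C^\pi(\nu)\le\kappa\},$$

where $\pi$ may be randomized and history dependent. The budget has *margin* $\xi$ if some policy satisfies $C^\pi(\nu)\le\kappa-\xi\mathbf 1$.

A *switching rule* picks a head at each step, possibly at random. It may be designed with full knowledge of the CMDP, the heads, $\nu$ and $\kappa$. During an episode it observes only the time, the past rewards and costs, and the optimal critics $Q^r,Q^{c_1},\dots,Q^{c_m}$ evaluated at each head's current and past proposals. The CAPS rule with exact critics, and with ties broken by head index, is an example.

## 3 Related Work

**Offline Safe RL.** Budgets given at deployment are handled by TREBI (Lin et al. 2023), CAPS, and budget-conditioned reachability (Brahmanage and Kumar 2026). The last of these guarantees feasibility in stochastic CMDPs but may exclude feasible policies. Chemingui et al. (2025b) solve for a given budget by online optimization of the multiplier. Our question is complementary: how large a representation is needed for near-optimal reward at all budgets?

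**Policy Switching and Transfer.** Switching to the policy with the best current value does at least as well as every base policy (Chang, Givan, and Chong 2004). Generalized policy improvement extends this to families of rewards (Barreto et al. 2017). Nemecek and Parr (2021) and Alegre, Bazzan, and da Silva (2022) use convexity in the reward weights to build policy libraries. Our Lemma 1 adapts this improvement argument. What we add is a choice of certificates and handicaps that makes the selection simple at every state. For arbitrary rewards, Zheng, Jayanth, and Eysenbach (2026) show that exact forward–backward representations need a dimension at least the number of state–action pairs. Our bounds concern approximate policies for an $m$-parameter family of rewards.

**Convex Approximation.** The exponent $m/2$ is classical for approximating a single convex surface (Dudley 1974; Bronshtein and Ivanov 1975), and hence for the Pareto front of one initial distribution. Max-plus methods attain it with a fixed dictionary of paraboloids (Fleming and McEneaney 2000; Gaubert, McEneaney, and Qu 2011). Error bounds for dynamic programming with such approximations add up over time (Singh and Yee 1994; Akian, Gaubert, and Lakhoua 2008). We know of no earlier result that attains this exponent for stationary policies, from all states at once, with no dependence on the horizon. Our proof for $m\ge2$ uses the paraboloid dictionary and a version of the regions of Macbeath (1952). Arya, da Fonseca, and Mount (2017) use such regions for polytope approximation.

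**Sign Representations.** Width is a form of sign-rank. We borrow the passage from few sign changes to low dimension from Alon, Frankl, and Rödl (1985). We borrow the use of rational approximation to combine halfspaces from Newman (1964) and Beigel, Reingold, and Spielman (1995).

## 4 Handicapped Policy Switching

We first describe how a single head acts. We then give the two instantiations behind our bounds.

### 4.1 Decision-Making in a Head

Fix a multiplier $\lambda$. An *option* for $\lambda$ consists of a base multiplier $\mu\in\mathbb R^m$, a handicap $b\ge0$, and finitely many probes $x_i\in\mathbb R^m$ with weights $\alpha_i\ge0$ such that

$$(\lambda-\mu)+\sum_i\alpha_i(x_i-\mu)=0. \tag{1}$$

Its *certificate* at state $s$ is

$$U(s)=V_\lambda(s)-V_\mu(s)+\sum_i\alpha_i\big(V_{x_i}(s)-V_\mu(s)\big)+b. \tag{2}$$

This is a Jensen gap plus the handicap. It involves only optimal values, so no policy has to be evaluated for a reward other than its own.

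Given a family of options that does not depend on the state, the head $\hat\pi_\lambda$ acts at $s$ in two steps.

1. **Certify:** Compute $U(s)$ for each option.
2. **Select:** Take the option with the smallest certificate, called the *winner*, and play its base action $\pi_\mu(s)$.

**Lemma 1.** If the minimum is attained at every state, then $V_\lambda(s)-V_\lambda^{\hat\pi_\lambda}(s)\le\min U(s)$ for all $s$, where the minimum is over the options.

The head may change its base policy at every step, but the bound contains only one handicap. This switching takes place when the head is built. The head itself is an ordinary stationary policy.

### 4.2 Two Instantiations

*One constraint.* Let $n=2^I$ and $h=n^{-2}$. There is a head for each $\lambda\in h\mathbb Z\cap[0,1]$. The *level* of a grid point is the least $i\in\{0,\dots,I\}$ for which it is a multiple of $h_i=2^{-i}/n$. Every grid point $\mu\le\lambda$ gives an option, with the single probe $\mu-h$ of weight $(\lambda-\mu)/h$. If $\mu$ has level $i$, its handicap is

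$$b_i=h\sum_{l=1}^i2^{-l/2}.$$

A fine grid point can overcome its handicap only where the value function bends sharply. A convex Lipschitz function does so in few places.

*Several constraints.* A convex function of several variables can be flat in some directions and curved in others, so the options need shapes. Let $B$ be the unit $\ell_1$ ball. Write $|K|$ for volume, normalized so that $[-1,1]^m$ has volume one. Fix a net $\Gamma$ in the group of invertible affine maps $\gamma(\theta)=\mu+L\theta$, as constructed in Appendix C.

Let $\delta=1/N$ for an integer $N\ge2$. There is a head for each $\lambda\in\Lambda_\delta=\delta\mathbb Z^m\cap\Lambda$. Call $\gamma\in\Gamma$ *eligible* at $\lambda$ if

$$LB\subseteq[-1,1]^m\qquad\text{and}\qquad\lambda=\gamma(\theta)\ \text{ with }\ \|\theta\|_1\le\tfrac12 .$$

An eligible map gives an option with base $\mu$, probes $\mu\pm Le_j$ of weights $1\mp\theta_j/2$, and handicap $\delta\log(1/|LB|)$. These weights satisfy (1). The winner is roughly the largest cross-polytope around $\lambda$ on which the value function is nearly affine.

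## 5 Width Guarantee

We begin with one constraint, which is the setting of CAPS.

**Theorem 1.** Every CMDP with $m=1$ has an $\eta$-cover of width at most $43\eta^{-1/2}$. The cover has at most $13/\eta$ heads, and they propose at most $21\eta^{-1/2}$ distinct actions at each state.

The same heads also have a shared body of width $O(\eta^{-1/2}\log^4(A/\eta))$ in which all features and weights lie in $[-2,2]$ and the chosen action leads by at least $1/2$.

The second part shows that, for one constraint, the saving does not rely on high numerical precision.

**Theorem 2.** Fix $m$. Every CMDP with $m$ costs has an $\eta$-cover, with unrestricted real features and weights, of width

$$O\big(\eta^{-m/2}\log^{3m/2}(1/\eta)\big).$$

The cover has $O(\eta^{-m}\log^m(1/\eta))$ heads, and they propose $O(\eta^{-m/2}\log^{m/2}(1/\eta))$ distinct actions at each state.

The last statement does not involve any architecture. Every action set can be pruned to that size while changing $V_\lambda(s)$ by at most $\eta$, for all $s$ and all $\lambda\in\Lambda$. Equivalently, that many candidate policies suffice for an ideal selector that sees the state.

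Covers yield guarantees for budgets by Lagrangian duality (Altman 1999).

**Corollary 1.** Let $0<\xi\le1$. Every CMDP has a head system of width $d_m(\eta\xi/8)$ with the following property. For every $\nu$ and every $\kappa$ with margin $\xi$, there is a switching rule with expected cost at most $\kappa$ and expected reward at least $\mathrm{OPT}(\nu,\kappa)-\eta$. The rule draws one head at the start and keeps it.

The proofs are in Appendices A–D.

## 6 Lower Bounds

The width lower bounds use one family of examples. For $x\in\Lambda$, define a final action, the *leaf* $x$, with

$$r(x)=\frac{m-\|x\|_2^2}{2m},\qquad c(x)=\frac{\mathbf 1-x}{m}.$$

Expanding the square gives

$$r(x)-\lambda\cdot c(x)=r(\lambda)-\lambda\cdot c(\lambda)-\frac{\|x-\lambda\|_2^2}{2m}. \tag{3}$$

For a finite set $X\subset\Lambda\setminus\{\mathbf 0,\mathbf 1\}$, the CMDP $M(X)$ has an initial state $s_\sigma$ for each $\sigma\in\{0,1\}^X$. At $s_\sigma$ the agent chooses $a\in\{0,1\}$, with no reward or cost. It then moves to a state where it chooses a leaf from

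$$\{\mathbf 0,\mathbf 1\}\cup\{x\in X:\sigma_x=a\}.$$

For multiplier $x\in X$, the correct first action is $\sigma_x$. Yet both first actions have $Q^r=1/2$ and $Q^{c_j}=0$. Transitions are deterministic, so the optimal-cost variation in the safety theorem of CAPS is zero.

**Theorem 3.** For every $m$ and $\eta$, the following hold.

- (a) $d_m(\eta)\ge(2m\eta)^{-m/2}-2$.
- (b) In some CMDP, every $\eta$-cover proposes at least $(2m\eta)^{-m/2}$ distinct actions at some state.
- (c) In some CMDP, every $\eta$-cover has at least $(3\eta)^{-m}$ heads.
- (d) For every finite $X\subset\Lambda$, there is a CMDP in which any system containing, for each $\lambda\in X$, a head that is exactly optimal from every state has width at least $\#X-2$.

Parts (c) and (d) explain why the heads must be designed together. A method whose heads are the optimal policies for a fixed set of multipliers in $\Lambda$ needs worst-case width $\Omega(\eta^{-m})$. The saving in Theorems 1 and 2 comes from using slightly suboptimal heads.

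Switching during the episode does not evade the bound.

**Theorem 4.** Let $n\ge1$ be an integer and let $\eta\le(13mn)^{-2}$. There is a two-step CMDP with deterministic transitions, and an initial distribution $\nu$, for which the following holds. Suppose a head system of width $d$ admits, for each budget $\kappa$ with margin $1/(2m)$, a switching rule with expected reward at least $\mathrm{OPT}(\nu,\kappa)-\eta$ and expected cost at most $\kappa+\eta\mathbf 1$. Then $d>n^m/10$.

Both theorems are proved in Appendix E. For one constraint and any fixed margin $\xi\le1/2$, Corollary 1 and Theorem 4 show that the best worst-case error at width $d$ is $\Theta(d^{-2})$. The lower bound uses a single initial distribution, while the upper bound serves all of them.

## 7 Summary and Future Work

For linear heads in finite, normalized CMDPs, the optimal width is $\Theta(\eta^{-1/2})$ with one constraint and $\eta^{-m/2}$, up to logarithms, with any fixed number $m$. More heads and better critic-based switching rules cannot improve these worst-case rates, and longer horizons do not worsen them. For $m\ge2$, we leave open the logarithmic gap and the precision required of the weights. Learning such a representation from offline data is also open.

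## A Proof of Lemma 1 for Handicapped Switching

Define

$$G_\mu(x;s)=V_x(s)-V_x^{\pi_\mu}(s),\qquad \Delta_x(s,a)=V_x(s)-Q_x(s,a).$$

Both are nonnegative. As a function of $x$, $G_\mu(x;s)$ is convex, vanishes at $\mu$, and differs from $V_x(s)$ by an affine function.

By (1), the certificate (2) is unchanged when an affine function of $x$ is subtracted from $V_x(s)$. Hence

$$U(s)=G_\mu(\lambda;s)+\sum_i\alpha_iG_\mu(x_i;s)+b\ \ge 0. \tag{4}$$

For $a=\pi_\mu(s)$, the Bellman equations give

$$G_\mu(x;s)=\Delta_x(s,a)+\sum_{s'}P(s,a,s')\,G_\mu(x;s').$$

Substitute this into (4). Since $\alpha_i$, $\Delta_{x_i}$ and $b$ are nonnegative,

$$U(s)\ge\Delta_\lambda(s,a)+\sum_{s'}P(s,a,s')\,U(s').$$

Let $\Phi(s)$ be the smallest certificate at $s$. Apply the last inequality to the winner at $s$, and use $U(s')\ge\Phi(s')$. This gives $\Phi\ge\Delta+\hat P\Phi$, where $\Delta(s)=\Delta_\lambda(s,\hat\pi_\lambda(s))$ and $\hat P$ is the transition matrix of $\hat\pi_\lambda$. Iterating and using $\Phi\ge0$, we obtain

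$$\Phi\ge\sum_{t\ge0}\hat P^t\Delta=V_\lambda-V_\lambda^{\hat\pi_\lambda}.$$

The equality follows by telescoping, because the policy terminates. $\square$

## B Proof of Theorem 1 for One Constraint

Let $n$ be the least power of two with $n\ge\sqrt{3/\eta}$, so that $n<2\sqrt{3/\eta}$. Use the first instantiation, with ties going to the smallest $\mu$. There are $n^2+1\le13/\eta$ heads.

*Accuracy.* At a grid point $\lambda$, the option $\mu=\lambda$ has certificate at most $b_I<(1+\sqrt2)h$. By Lemma 1, this bounds the regret. Rounding an arbitrary multiplier to the grid adds at most $h/2$. The total is below $3h\le\eta$.

*Few winners.* Fix $s$ and omit it from the notation. Put

$$g(\mu)=\frac{V_\mu-V_{\mu-h}}h,\qquad \ell_\mu(\lambda)=V_\mu+(\lambda-\mu)g(\mu).$$

The function $g$ is nondecreasing and takes values in $[-1,0]$. An option $\mu$ of level $i$ has certificate $V_\lambda-\ell_\mu(\lambda)+b_i$.

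For grid points $\mu<\mu'\le\lambda$, convexity places $V_{\mu'}-V_\mu$ between $(\mu'-\mu)g(\mu)$ and $(\mu'-\mu)g(\mu')$. Therefore

$$0\le\ell_{\mu'}(\lambda)-\ell_\mu(\lambda)\le(\lambda-\mu)\big(g(\mu')-g(\mu)\big). \tag{5}$$

The middle expression is nondecreasing in $\lambda$. So once $\mu'$ strictly beats a smaller $\mu$, it does so at all larger $\lambda$. The winner is thus nondecreasing in $\lambda$, and each option wins on a run of consecutive grid points, if at all.

Suppose $\mu$ has level $i\ge1$ and wins at $\lambda$. The points $\mu\pm h_i$ lie in $[0,1]$ and have lower levels. We must have $\lambda<\mu+h_i$, since otherwise $\mu+h_i$ would beat $\mu$ by (5). Comparing $\mu$ with $\mu-h_i$ and using (5) again gives

$$h\,2^{-i/2}=b_i-b_{i-1}\le2h_i\big(g(\mu)-g(\mu-h_i)\big).$$

The increments $g(\mu)-g(\mu-h_i)$ over all points of level $i$ sum to at most one. So level $i$ has at most $2n2^{-i/2}$ winners. Level zero has $n+1$ points. The total number of winners is at most $n+1+2(1+\sqrt2)n<6n+1$, and hence at most $6n\le21\eta^{-1/2}$.

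*Width.* Let the runs at $s$ be $[u_j,v_j]$, with actions $a_j$. The open intervals

$$(2a_j+u_j-h/3,\ \ 2a_j+v_j+h/3)$$

have disjoint closures. For a grid point $\lambda$, the number $2a+\lambda$ is never an endpoint, and it lies in one of the intervals exactly when $a=\hat\pi_\lambda(s)$.

Let $p_s$ be minus the monic polynomial whose roots are the endpoints. It has degree at most $12n$, is positive inside the intervals, and is negative outside their closures. The scores $p_s(2a+\lambda)$ therefore implement all the heads. Expanding in powers of $2a+\lambda$ gives a shared body. Expanding in powers of $\lambda$ gives mixed critics. In both cases the width is at most $12n+1\le43\eta^{-1/2}$.

*Bounded weights.* We use the following theorem of Garnaev and Gluskin (1984), which sharpens Kashin (1977). For $1\le d<D$, there is a $d$-dimensional subspace $E\subset\mathbb R^D$ such that every $y\in\mathbb R^D$ is within $O(\sqrt{\log(eD/d)/d})\,\|y\|_2$ of $E$ in the maximum norm.

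Order the pairs $(a,\lambda)$ lexicographically and pad the list to $2^J$ positions, where $J=O(\log(A/\eta))$. The pairs selected at $s$ form at most $6n$ intervals. They are therefore a disjoint union of at most $12nJ$ dyadic intervals. Let $y_s$ be the indicator vector of these among all $D=2^{J+1}-1$ dyadic intervals.

For a suitable $d=O(nJ^4)$, every $y_s$ is within $1/(4J+4)$ of some $\tilde y_s\in E$ in the maximum norm. If $d\ge D$, take $E=\mathbb R^D$. Score each position by summing $\tilde y_s$ over the $J+1$ dyadic intervals that contain it. Selected pairs score within $1/4$ of one, and all other positions score within $1/4$ of zero.

The score matrix, with rows indexed by states and columns by positions, has rank at most $d$. Among its columns, choose a basis of the column space with maximum volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$. Use the basis columns as features and the coefficients as weights. $\square$

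## C Proof of Theorem 2 for Several Constraints

At each state, we cover the multipliers by $O(\delta^{-m/2})$ cells, each with only $O(1)$ winners. A low-degree polynomial describes the selected action within a cell. A fixed dictionary of Gaussians then joins these polynomials. The heads are represented exactly, so the representation adds no error per step.

### Step 1: The net

In the affine group of $\mathbb R^m$, choose a compact neighborhood $\mathcal U=\mathcal U^{-1}$ of the identity so small that every $\varphi\in\mathcal U\mathcal U$ satisfies

$$\varphi(B)\subseteq2B,\qquad 0\in\varphi(B/2),\qquad|\det\varphi|\ge\tfrac12. \tag{6}$$

Let $\Gamma$ be a maximal set for which the translates $\gamma\mathcal U$ are disjoint. It has two properties.

- **(N1)** For every group element $g$, there is $\varphi\in\mathcal U\mathcal U$ with $g\varphi\in\Gamma$. Indeed, by maximality $g\mathcal U$ meets some $\gamma\mathcal U$.
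- **(N2)** For every compact set $\mathcal Z$, the size of $\Gamma\cap g\mathcal Z$ is bounded independently of $g$. Indeed, the corresponding translates are disjoint subsets of $g\mathcal Z\mathcal U$. Their number is at most the ratio of the left Haar measures of $\mathcal Z\mathcal U$ and $\mathcal U$.

In particular, $\Gamma$ is countable. We break ties by a fixed enumeration of it.

By (4), a certificate is at least its handicap. Eligible maps whose certificates are below a given value therefore have bounded coefficients and determinants bounded away from zero. By (N2) there are finitely many of them, so winners exist.

### Step 2: A convex potential

Fix $s$. Write $V(x)=V_x(s)$ and $G_\mu(x)=G_\mu(x;s)$, and let $U_\gamma(\lambda)$ be the certificate of $\gamma$. A *body* is a compact convex set $K=-K\subseteq[-1,1]^m$ with nonempty interior. For $\lambda\in\mathbb R^m$, define

$$H(\lambda,K)=\max_{u\in K}\frac{V(\lambda+u)+V(\lambda-u)}2,$$

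$$F(\lambda,K)=H(\lambda,K)-\delta\log|K|,\qquad W(\lambda)=\inf_KF(\lambda,K).$$

We have $H(\lambda,K)\ge V(\lambda)$ and $|K|\le1$. Together with the choice $K=[-\delta,\delta]^m$, this gives

$$V\le W\le V+m\delta+m\delta\log(1/\delta). \tag{7}$$

The function $H$ is jointly convex in $(\lambda,K)$ when bodies are combined by Minkowski addition. So is $-\log|K|$, by the Brunn–Minkowski inequality. Hence $W$ is convex. It is also 1-Lipschitz in $\ell_1$, being an infimum of such functions.

**Lemma 2.** The winner $\gamma=(\mu,L)$ at $\lambda\in\Lambda_\delta$ satisfies

$$U_\gamma(\lambda)\le W(\lambda)-V(\lambda)+O(\delta),\qquad F(\lambda,LB/4)\le W(\lambda)+O(\delta).$$

*Proof.* Let $K$ be any body, and put $t=H(\lambda,K)-V(\lambda)$. For $u\in K$ we have $G_\lambda(\lambda+u)+G_\lambda(\lambda-u)\le2t$. Thus $G_\lambda\le2t$ on $\lambda+K$. By convexity, $G_\lambda\le t/(2m)$ on $\lambda+K/(4m)$.

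Choose a matrix $L_0$ with columns in $K$ that maximizes $|\det L_0|$. Then $L_0B\subseteq K$, and Cramer's rule gives $K\subseteq L_0[-1,1]^m$.

Apply (N1) to $g(\theta)=\lambda+L_0\theta/(8m)$ to obtain $\gamma'=(\mu',L')\in\Gamma$. By (6),

$$\lambda\in\gamma'(B/2),\qquad\gamma'(B)\subseteq\lambda+\frac K{4m},\qquad|L'B|\ge\frac{|K|}{2\,m!\,(8m)^m}.$$

The middle inclusion also gives $L'B\subseteq K/(4m)$, so $\gamma'$ is eligible.

Evaluate its certificate (2) with $G_\lambda$ in place of $V$. The probe weights sum to $2m$, and each probe has $G_\lambda\le t/(2m)$. Also $G_\lambda(\lambda)=0\le G_\lambda(\mu')$. Therefore

$$U_{\gamma'}(\lambda)\le t-\delta\log|K|+O(\delta)=F(\lambda,K)-V(\lambda)+O(\delta).$$

The winner does at least as well. Taking the infimum over $K$ proves the first claim.

For the second claim, let $M$ be the maximum of $G_\mu$ on $\gamma(B)$. It is attained at a probe, and all probe weights are at least $3/4$. So (4) gives

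$$U_\gamma(\lambda)\ge\tfrac34M-\delta\log|LB|.$$

For $u\in LB/4$, both $\lambda\pm u$ lie in $\gamma(3B/4)$, where $G_\mu\le\frac34M$ by convexity. Hence $H(\lambda,LB/4)-V(\lambda)\le\frac34M$, and

$$F(\lambda,LB/4)\le V(\lambda)+U_\gamma(\lambda)+m\delta\log4 .$$

Now apply the first claim. $\square$

By Lemmas 1 and 2 and by (7), every head has regret $O(\delta\log(1/\delta))$ from every state. Rounding a multiplier to $\Lambda_\delta$ adds at most $m\delta$. The heads therefore have the accuracy of an $\eta$-cover for some

$$N=O\big(\eta^{-1}\log(1/\eta)\big). \tag{8}$$

### Step 3: Few options win where the potential is flat

**Lemma 3.** Let $Y\subseteq\Lambda_\delta$. Suppose that

$$\frac{W(\lambda)+W(\lambda')}2\le W\Big(\frac{\lambda+\lambda'}2\Big)+\delta\qquad\text{for all }\lambda,\lambda'\in Y. \tag{9}$$

Then only $O(1)$ members of $\Gamma$ win at points of $Y$.

*Proof.* Let $\gamma=(\mu,L)$ win at $\lambda\in Y$, and let $\gamma'=(\mu',L')$ win at $\lambda'\in Y$. Put

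$$K=LB/4,\qquad K'=L'B/4,\qquad\bar\lambda=\frac{\lambda+\lambda'}2,\qquad v=\frac{\lambda'-\lambda}2 .$$

Let $\bar K$ be the convex hull of $(K+K')/2$ and $\pm v$. It is a body, and we claim that

$$H(\bar\lambda,\bar K)\le\tfrac12\big(H(\lambda,K)+H(\lambda',K')\big).$$

Consider the convex function $u\mapsto\frac12(V(\bar\lambda+u)+V(\bar\lambda-u))$. It obeys this bound on $(K+K')/2$ by convexity of $V$. At $\pm v$ it equals $\frac12(V(\lambda)+V(\lambda'))$, so it obeys the bound there too. The claim follows.

Combining the claim with Lemma 2 and (9) gives

$$W(\bar\lambda)\le F(\bar\lambda,\bar K)\le W(\bar\lambda)+O(\delta)+\delta\log\frac{\sqrt{|K||K'|}}{|\bar K|}.$$

Thus $|\bar K|^2=O(|K||K'|)$. Since $K'/2\subseteq\bar K$, we have $|K'|\le2^m|\bar K|$. It follows that $|\bar K|=O(|K|)$.

The body $\bar K$ also contains $K/2=LB/8$. For $y\in\bar K$ and any $j$, it therefore contains the convex hull of $\pm y$ and the points $\pm Le_i/8$ with $i\ne j$. This hull has volume $8\,|(L^{-1}y)_j|\cdot|K/2|$. Hence $\|L^{-1}y\|_\infty=O(1)$ for all $y\in\bar K$.

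Taking $y=L'e_j/8$ and $y=v$ shows that $L^{-1}L'$ and $L^{-1}(\lambda'-\lambda)$ have entries $O(1)$. By eligibility, $\mu'-\mu=(\lambda'-\lambda)-L'\theta'+L\theta$ with $\theta,\theta'\in B/2$. So the affine map

$$\gamma^{-1}\gamma':\ x\mapsto L^{-1}(\mu'-\mu)+L^{-1}L'x$$

has coefficients $O(1)$. By symmetry, so does its inverse. It therefore lies in a compact subset of the affine group that depends only on $m$. Fix $\gamma$ and apply (N2). $\square$

### Step 4: Flat cells from a fixed dictionary

Choose a set $Z$ of $O(\delta^{-m/2})$ points such that every point of $[-1,2]^m$ is within Euclidean distance $\sqrt\delta$ of $Z$. This set does not depend on $s$. For $z\in Z$, define

$$E_s(z)=\min_x\Big\{W(x)+\tfrac12\|x-z\|_2^2\Big\},\qquad \psi_{s,z}(\lambda)=E_s(z)-\tfrac12\|\lambda-z\|_2^2 .$$

Then $\psi_{s,z}$ is concave and $\psi_{s,z}\le W$.

Let $p\in[-1,1]^m$ be a subgradient of $W$ at $\lambda\in\Lambda$. Bounding $W$ below by its supporting plane gives $E_s(z)\ge W(\lambda)+p\cdot(z-\lambda)-\frac12\|p\|_2^2$. Equivalently,

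$$\psi_{s,z}(\lambda)\ge W(\lambda)-\tfrac12\|z-\lambda-p\|_2^2 .$$

Since $\lambda+p\in[-1,2]^m$, we conclude that

$$\max_{z\in Z}\psi_{s,z}(\lambda)\ge W(\lambda)-\delta/2. \tag{10}$$

Define the cells

$$Y_{s,z}=\{\lambda\in\Lambda_\delta:\psi_{s,z}(\lambda)\ge W(\lambda)-\delta\}.$$

By (10), they cover $\Lambda_\delta$. Each satisfies (9), because $\psi_{s,z}$ is concave and lies below $W$. By Lemma 3, each has $O(1)$ winners. In particular, the heads propose $O(N^{m/2})$ distinct actions at $s$.

### Step 5: A polynomial for each cell

Eligibility of a fixed map is decided by $2^m$ affine inequalities in $\lambda$. Moreover, $U_\gamma(\lambda)-V(\lambda)$ is affine in $\lambda$, so comparing two certificates is one affine inequality. On a cell, only its $O(1)$ winners need to be considered. The action $\hat\pi_\lambda(s)$ on that cell is therefore determined by the truth values of $k=O(1)$ affine inequalities.

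**Lemma 4.** For each cell there is a polynomial $P_{s,z}(\lambda,a)$, of degree $O(\log N)$ in $\lambda$ and $O(1)$ in $a$, with the following property. For $\lambda\in Y_{s,z}$ and $a\in A(s)$, it is positive if $a=\hat\pi_\lambda(s)$ and negative otherwise.

*Proof.* We may assume the cell is nonempty. Each of the $k$ inequalities splits the finite grid $\Lambda_\delta$ into two parts. Some affine function $\ell_i$ is at least $1$ on one part and at most $-1$ on the other.

In the coordinates $N\lambda$, these conditions are linear inequalities in the $m+1$ coefficients of $\ell_i$, with integer entries of size at most $N$. The grid spans $\mathbb R^m$ affinely, so the feasible polyhedron has a vertex. By Cramer's rule at a vertex, we may assume that $1\le|\ell_i|\le M$ on $\Lambda_\delta$, with $M=N^{O(1)}$.

For an integer $l\ge1$, put

$$p(t)=\prod_{j=0}^{\lfloor\log_2M\rfloor}(t+2^j)^l,\qquad\rho(t)=\frac{p(t)-p(-t)}{p(t)+p(-t)} .$$

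For $1\le t\le M$, every ratio $|t-2^j|/(t+2^j)$ is at most one, and the one with $2^j\le t<2^{j+1}$ is at most $1/3$. So $|p(-t)|\le3^{-l}p(t)$. Consequently, on $1\le|t|\le M$ the denominator of $\rho$ is positive and $|\rho(t)-\operatorname{sign}t|\le3^{1-l}$.

Let $A_0$ be the set of the $O(1)$ actions selected on the cell. For $b\in A_0$, take a Boolean function $\{\pm1\}^k\to\{\pm1\}$ that decides from the signs of the $\ell_i$ whether $b$ is selected. Substitute $\rho(\ell_i(\lambda))$ into its multilinear extension. For a large enough $l=O(1)$, the result has the correct sign. Clearing the positive denominators gives a polynomial $P_b(\lambda)$ of degree $O(\log N)$ with the same sign.

Let $I_b(a)$ be the Lagrange interpolation basis on $A_0$, and set

$$P_{s,z}(\lambda,a)=\sum_{b\in A_0}I_b(a)P_b(\lambda)-\tau\prod_{b\in A_0}(a-b)^2 .$$

For $a\in A_0$, this equals $P_a(\lambda)$. For $\tau$ large, it is negative at the finitely many pairs $(\lambda,a)$ with $a\notin A_0$. $\square$

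### Step 6: Joining the cells

Give head $\lambda$ the score

$$\sum_{z\in Z}e^{\beta E_s(z)}\;e^{-\beta\|\lambda-z\|_2^2/2}\;P_{s,z}(\lambda,a). \tag{11}$$

Fix $(s,\lambda,a)$ and divide by $e^{\beta(W(\lambda)-\delta/2)}$. Every term with $\lambda\in Y_{s,z}$ has the desired strict sign. By (10), at least one of these has exponential weight at least one. Every other term has exponential weight at most $e^{-\beta\delta/2}$.

There are finitely many triples $(s,\lambda,a)$. So for one sufficiently large $\beta$, the score (11) is positive exactly when $a=\hat\pi_\lambda(s)$.

Expand the polynomials into monomials. This writes (11) as $\sum_{i=1}^df_i(s)\,g_i(a)\,w_i(\lambda)$ with

$$d=O(N^{m/2}\log^mN).$$

Grouping $g_i$ with $w_i$ gives a shared body, and grouping it with $f_i$ gives mixed critics. There are $(N+1)^m$ heads. Substituting (8) proves the three bounds of Theorem 2. $\square$

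## D Proof of Corollary 1 for Budgets

Multiply the rewards by $\xi/4$ and take an $(\eta\xi/8)$-cover of the resulting CMDP. Below, $R$ and $\mathrm{OPT}$ refer to the original rewards, and we omit $\nu$.

Let $\pi_{\rm safe}$ witness the margin, and put $\kappa'=\kappa-(\eta\xi/4)\mathbf 1$. Mixing a $\kappa$-feasible policy with $\pi_{\rm safe}$, with weight $\eta/4$ on the latter, shows that $\mathrm{OPT}(\kappa')\ge\mathrm{OPT}(\kappa)-\eta/4$.

By the cover property, for every $\lambda\in\Lambda$ some head satisfies

$$\tfrac\xi4R-\lambda\cdot(C-\kappa')\ge\tfrac\xi4\mathrm{OPT}(\kappa')-\tfrac{\eta\xi}8 .$$

By the minimax theorem, a single mixture of heads satisfies this for all $\lambda\in\Lambda$. Let $R$ and $C$ be its reward and cost, and put $v=\sum_j(C_j-\kappa'_j)_+$. Then

$$\tfrac\xi4\big(\mathrm{OPT}(\kappa')-R\big)+v\le\tfrac{\eta\xi}8 . \tag{12}$$

In particular, $R\ge\mathrm{OPT}(\kappa')-\eta/2\ge\mathrm{OPT}(\kappa)-\eta$.

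The policy $\pi_{\rm safe}$ has margin at least $\xi/2$ for $\kappa'$. Adding it to the mixture with weight $v/(v+\xi/2)$ gives a $\kappa'$-feasible policy. Hence $R-\mathrm{OPT}(\kappa')\le2v/\xi$. Substituting this into (12) gives $v\le\eta\xi/4$, so the mixture of heads has $C\le\kappa$. $\square$

## E Proofs of Theorems 3 and 4 for the Lower Bounds

We use two facts about $M(X)$.

*Regret.* Suppose distinct points of $X\cup\{\mathbf 0,\mathbf 1\}$ are at Euclidean distance at least $\rho$. By (3), a first action other than $\sigma_x$ at $s_\sigma$ loses at least $\rho^2/(2m)$ for the multiplier $x\in X$.

*Shattering.* In either form of head system, head $k$ plays 1 at $s_\sigma$ exactly when $\langle y_\sigma,v_k\rangle>0$, for suitable $y_\sigma,v_k\in\mathbb R^d$. Any list of more than $d$ heads has a linear dependence $\sum_k\alpha_kv_k=0$ with some $\alpha_k>0$. No initial state can produce the action pattern $(\mathbb 1[\alpha_k>0])_k$, since that would give $\sum_k\alpha_k\langle y_\sigma,v_k\rangle>0$. So a list of heads that realizes all action patterns has length at most $d$.

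**Proof of Theorem 3.** Put $n=\lceil(2m\eta)^{-1/2}\rceil-1$. Parts (a) and (b) are trivial if $n=0$. Otherwise, $\eta<1/(2mn^2)$.

(a) Let $X=\{0,1/n,\dots,1\}^m\setminus\{\mathbf 0,\mathbf 1\}$. In an $\eta$-cover of $M(X)$, the head serving $x\in X$ must play $\sigma_x$ at every $s_\sigma$. These heads realize all patterns, so $d\ge(n+1)^m-2$.

(b) Take a single state whose actions are all $(n+1)^m$ leaves of this grid. By (3), each leaf is the only $\eta$-optimal action for its own multiplier.

(c) Take one-step states $(j,b)$ with $1\le j\le m$ and $b\in\eta\mathbb Z\cap[0,1]$. Action 1 has reward $b$ and cost $e_j$, and action 0 has neither. If $\lambda'_j>\lambda_j+3\eta$, then some $b$ lies strictly between $\lambda_j+\eta$ and $\lambda'_j-\eta$. At $(j,b)$, multiplier $\lambda$ requires action 1 and $\lambda'$ requires action 0. The multipliers served by one head therefore fit in a cube of side $3\eta$. Comparing volumes gives the bound.

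(d) Use $M(X\setminus\{\mathbf 0,\mathbf 1\})$. As in (a), the exactly optimal heads realize all patterns. $\square$

**Proof of Theorem 4.** Let $X=\{\frac1{2n},\frac2{2n},\dots,\frac12\}^m$ and $D=n^m$. Let $\nu$ be uniform on the initial states of $M(X)$.

Fix $x\in X$ and consider the budget $\kappa=c(x)$. Leaf $\mathbf 1$ has zero cost, so this budget has margin $1/(2m)$. Playing $\sigma_x$ and then leaf $x$ shows that $\mathrm{OPT}(\nu,\kappa)\ge r(x)$. The switching rule for this budget therefore satisfies

$$R-x\cdot C\ \ge\ r(x)-x\cdot c(x)-(1+\|x\|_1)\eta\ \ge\ V_x(\nu)-2m\eta .$$

Here $\rho=1/(2n)$. So the first action differs from $\sigma_x$ with probability at most $16m^2n^2\eta<1/10$.

At the first step, the rule has seen no rewards or costs, and every proposal has the same critic values. Its choice of head is thus independent of $\sigma$. By averaging, some fixed head $k_x$ errs on at most a $1/10$ fraction of the initial states.

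Let $\hat\sigma_x$ be the action of $k_x$ at $s_\sigma$, and suppose that $d\le D/10$. By the shattering fact, the set of possible vectors $\hat\sigma\in\{0,1\}^X$ has VC dimension at most $d$. By the Sauer–Shelah lemma (Sauer 1972), its size is at most

$$\sum_{i\le d}\binom Di\le2^{D\,h_2(1/10)},$$

where $h_2$ is the binary entropy. Each coordinate of $\sigma\oplus\hat\sigma$ equals one with probability at most $1/10$. Since $\hat\sigma$ and $\sigma\oplus\hat\sigma$ determine $\sigma$, their Shannon entropies satisfy

$$D=\mathrm{Ent}(\sigma)\le\mathrm{Ent}(\hat\sigma)+\mathrm{Ent}(\sigma\oplus\hat\sigma)\le2D\,h_2(1/10)<0.94\,D .$$

This is a contradiction. $\square$

## F Discussion of the Assumptions

Some restriction on the heads and on the switching rule is needed for any width lower bound. A single real feature can encode the state, and an unrestricted nonlinear head can decode it. Likewise, a rule that sees the state can implement any policy using $A$ constant heads. We place no restriction on the network that computes the features, so the bounds concern only its output dimension.

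Horizon independence refers to the normalization in Assumption 1. If rewards and costs lie in $[0,1]$ at each of $T$ steps, then $\eta$ is a loss per step, and the width does not depend on $T$.

The constructions use exact optimal values and policies of unconstrained problems. The mixture in Corollary 1 also uses the expected rewards and costs of the heads under $\nu$, and its safety guarantee is in expectation. We do not claim that its dependence on the margin $\xi$ is optimal.
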